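# Exact Denial-of-Service Thresholds for Deterministic Coordination over a Shared Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denial-of-Service (DoS) on a shared channel can keep a network from agreeing. Senejohnny, Tesi and De Persis showed that ternary consensus survives if $1/\tau_d+\Delta_*/\tau_f<1$. Here $1/\tau_d$ bounds the duty cycle of the attack, $1/\tau_f$ bounds its frequency, and $\Delta_*$ is the largest of the nodes' dwell times between polls. We determine the exact threshold for deterministic protocols with given dwell times, in which a node learns only relative states from its own polls. The threshold is an explicit function of the two largest dwell times, and it at least doubles the admissible attack frequency. When these two dwell times coincide, consensus can be guaranteed if and only if $1/\tau_d+\Delta_*/(2\tau_f)<1$. One ternary protocol works everywhere below the threshold. It needs distinct node labels and equal clock rates, but no common time origin and no knowledge of the attack or of the global graph. If polls also inform the polled nodes and all dwell times are equal, the factor 2 in the threshold becomes the least number of nodes incident to a cut.

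## I. Introduction

Cyber-physical systems often coordinate over a channel that an attacker can jam. A standard model of such DoS attacks, due to De Persis and Tesi [4], limits their average frequency and duration and leaves their timing arbitrary. A guarantee in this model therefore covers jammers that know the transmission schedule or react to transmissions.

Senejohnny, Tesi and De Persis [1] applied this model to the self-triggered ternary network of [3]. They proved finite-time practical consensus under the condition

$$\frac1{\tau_d}+\frac{\Delta_*}{\tau_f}<1. \tag{1}$$

Conditions of this form were later shown to be the best possible for a single periodically sampled loop [5], and to be tight for a link that is attacked with its own budget [2]. Cetinkaya, Kikuchi, Hayakawa and Ishii [6] removed the frequency constraint by randomizing the polling times. Their attacker does not know a polling time until the poll has been made, and their consecutive polls can be arbitrarily close. For a shared channel, fixed dwell times and the full attack class of [1], we know of no guarantee beyond (1).

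This paper shows that (1) is not the limit in that setting, and finds the limit. Two facts account for the gain. First, consensus does not need every node to poll successfully, since the others can gather around one silenced node. The attacker must therefore silence two nodes. Second, two nodes can interleave their polls so that silencing both costs more than silencing either, and they can do so without communicating.

We accordingly replace the Persistency-of-Communication (PoC) property of [1] by a pairwise version. This yields an explicit function $\Psi$ such that one deterministic protocol succeeds whenever $1/\tau_d<\Psi(1/\tau_f)$. When $1/\tau_d>\Psi(1/\tau_f)$, every deterministic protocol with the same dwell times and the same type of measurements fails. We settle the case of equality when the two largest dwell times coincide, and leave it open otherwise. For equal dwell times we also find the threshold when a poll informs both ends of each link.

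Several ingredients come from earlier work. The ternary law and its Lyapunov estimate are from [3], and ending a control pulse between polls is done in [6]. Lemma 1 is a form of the counting argument in [1], [4]. Interleaving two nodes is an instance of two processes sharing a resource, whose optimal schedules were studied by Gaujal and coauthors [7], [8]; it is also related to point patrolling [9]. We prove the version we need (Proposition 1) without claiming it as new. Using unequal periods to align unsynchronized nodes is familiar from neighbor discovery [10].

Section II describes the model. Section III states the results and then proves them. Section IV evaluates the thresholds on examples, and Section V concludes.

*Notation.* We write $|A|$ for the Lebesgue measure of a set of times and for the cardinality of a set of nodes. A family of instants is *$g$-separated* if any two of its members are at least $g$ apart.

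## II. Problem Formulation

### A. Distributed Control System

Let $G$ be a connected undirected graph on $I=\{1,\dots,n\}$, $n\ge2$, with Laplacian $L$. Node $i$ has neighbor set $\mathcal N_i$, degree $d_i$ and dynamics $\dot x_i=u_i$. For a given $\varepsilon>0$, put

$$\operatorname{ave}_i=\sum_{j\in\mathcal N_i}(x_j-x_i),\qquad \mathcal E=\{x\in\mathbb R^n:|\operatorname{ave}_i|<\varepsilon\ \ \forall i\in I\}.$$

Node $i$ obtains information by *polling*. A successful poll at time $t$ returns the differences $x_j(t)-x_i(t)$, $j\in\mathcal N_i$. An unsuccessful poll returns only a failure notice.

Consecutive polls of node $i$ must be at least a *dwell time* $\Delta_i>0$ apart. In [1], $\Delta_i=\varepsilon/(4d_i)$; we allow arbitrary values. Let $b=\Delta_*$ be the largest dwell time and $a$ the second largest, with $a=b$ in case of a tie.

A *protocol* is a deterministic rule by which each node chooses its polling times and its control from the outcomes of its own past polls. The rule may also use data fixed in advance, such as the graph, node labels and attack parameters. It may not use $x(0)$ or the attack signal. The algorithm of [1] is a protocol in this sense.

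### B. Denial-of-Service

A DoS signal is a finite or infinite sequence of intervals $H_k=[h_k,h_k+\tau_k[$, with $h_0\ge0$, $\tau_k>0$ and $h_{k+1}>h_k+\tau_k$. A poll fails exactly when it falls in some $H_k$. Let $\Xi(\tau,t)=[\tau,t]\cap\bigcup_kH_k$, and let $n_D(\tau,t)$ be the number of transitions $h_k$ in $[\tau,t[$.

**Assumption 1 (DoS frequency).** For some $\eta\ge0$ and all $t\ge\tau\ge0$, $\;n_D(\tau,t)\le\eta+(t-\tau)/\tau_f$.

**Assumption 2 (DoS duration).** For some $\kappa\ge0$ and all $t\ge\tau\ge0$, $\;|\Xi(\tau,t)|\le\kappa+(t-\tau)/\tau_d$.

Here $\tau_d>1$ and $\tau_f>0$; the restriction $\tau_f>\Delta_*$ of [1] is dropped. We abbreviate

$$\rho=1/\tau_d,\qquad f=1/\tau_f,$$

and write $\mathscr D(\rho,f)$ for the class of signals that satisfy both assumptions with some $\eta,\kappa$.

A protocol *tolerates* $(\rho,f)$ if, for every signal in $\mathscr D(\rho,f)$ and every $x(0)$, the state becomes constant in finite time and its final value lies in $\mathcal E$. The result to be improved is the following.

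**Theorem 1** ([1, Theorem 2]). *For $\Delta_i=\varepsilon/(4d_i)$, the protocol of [1] tolerates every $(\rho,f)$ with $\rho+f\Delta_*<1$.*

### C. Discussion

Condition (1) can always be relaxed by polling faster. We hold the dwell times fixed, so our gain does not come from a higher polling rate. As in [1], the dwell time constrains each node separately, polls are instantaneous, and all local clocks run at unit rate.

## III. Main Results

### A. The Threshold

Let $0<a\le b$ and $g>0$. An *$(a,b,g)$-timetable* is a pair of finite or infinite sequences $(v_k)_{k\ge0}$, $(w_l)_{l\ge0}$ of nonnegative times such that

$$v_{k+1}-v_k\ge a,\qquad w_{l+1}-w_l\ge b,$$

and all entries together are $g$-separated. Its *rate* is the upper limit, as $T\to\infty$, of the number of entries in $[0,T]$ divided by $T$. Let $R_{a,b}(g)$ be the supremum of these rates, and define

$$\Psi_{a,b}(f)=\sup_{g>0}\ g\,\big(R_{a,b}(g)-f\big),\qquad f\ge0. \tag{2}$$

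We omit the subscripts when they are the two largest dwell times.

Both $R_{a,b}$ and $\Psi_{a,b}$ are nonincreasing in $a$ and $b$. We always have $gR_{a,b}(g)\le1$, with equality at $g=a$. Hence the supremum in (2) may be restricted to $g\le a$, and $\Psi_{a,b}$ is Lipschitz in $f$. Alternating the two sequences gives equality at $g=b/2$ as well, so

$$\Psi_{a,b}(f)\ge1-f\min\{a,b/2\}. \tag{3}$$

The next result makes (2) explicit.

**Proposition 1 (Optimal interleaving).** *Let $0<g\le a\le b$. Among nonzero pairs of nonnegative integers, let $(p,q)$ have the least sum subject to $0\le pa-qb<2g$, and let $(p',q')$ have the least sum subject to $0\le q'b-p'a<2g$. Then*

$$R_{a,b}(g)=\max\left\{\frac{p+q}{pa},\ \frac{p'+q'}{q'b},\ \frac{p+q+p'+q'}{2g+qb+p'a}\right\}. \tag{4}$$

*Moreover, there are $P>0$, $\omega\in[0,P[$ and integers $m,m'\ge0$ with $ma\le P$, $m'b\le P$ and $m+m'=PR_{a,b}(g)$, such that the instants*

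$$cP+ka\ \ (0\le k<m),\qquad \omega+cP+lb\ \ (0\le l<m'),\qquad c\in\mathbb Z, \tag{5}$$

*are $g$-separated.*

In an optimal timetable, then, each node polls in bursts at its top rate. The two nodes need only a suitable period $P$ and offset $\omega$. The protocol below searches through both.

### B. Modified Consensus Protocol

The nodes have distinct positive integer labels $\ell_i$. Node $i$ starts at an arbitrary time $o_i\ge0$ and applies $u_i=0$ before then. It uses the sensitivity

$$\varepsilon_i=\frac{\varepsilon}{\ell_i(\ell_i+1)},\qquad\text{so that}\qquad\sum_{i\in I}\varepsilon_i<\varepsilon. \tag{6}$$

Its candidate polling times, called *slots*, are built as follows.

- A *frame* of length $P$ starting at $t$ contains the slots $t+k\Delta_i$, $0\le k<\lfloor P/\Delta_i\rfloor$.
- *Stage* $(s,r)$ lasts $s^2$ time units. It is filled from its beginning with as many whole frames of length $(r+\ell_i)/s$ as fit.
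- *Sweep* $s$ consists of the stages $(s,1),\dots,(s,s^2)$ and lasts $s^4$.
- *Cycle* $c$ consists of the sweeps $s\ge1$ for which $s^6$ divides $c$, in increasing order.

The last slot of a frame is at least $\Delta_i$ before the end of that frame, so the slots respect the dwell time. The first $c$ cycles last at most $c\sum_ss^{-2}<2c$. Hence every sweep is run infinitely often, and the $k$-th run of sweep $s$ ends by local time $2ks^6$.

> **Modified Consensus Protocol (node $i$)**
>
> 1. From time $o_i$, run cycles $1,2,3,\dots$
> 2. At each slot $t$, poll unless a move is in progress.
> 3. If the poll succeeds and $|\operatorname{ave}_i(t)|\ge\varepsilon_i$, start a *move*: apply $u_i=\operatorname{sign}(\operatorname{ave}_i(t))$ for $|\operatorname{ave}_i(t)|/(4d_i)$ time units.
> 4. Outside moves, apply $u_i=0$.

Node $i$ uses only $\varepsilon$, $\ell_i$, $d_i$ and $\Delta_i$. The analysis has two steps: the nodes stop moving, and all but one of them keep communicating. Let $V(x)=\frac12x^\top Lx$.

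**Proposition 2 (Convergence of the solutions).** *Under any DoS signal there are finitely many moves. Their durations sum to at most $W=2V(x(0))/\min_i\varepsilon_i$.*

**Proposition 3 (Pairwise PoC).** *Let $\rho<\Psi(f)$ and fix a signal in $\mathscr D(\rho,f)$. For all sufficiently large $s$ and every $k\ge1$, all nodes except at most one have a DoS-free slot in their $k$-th run of sweep $s$.*

The converse rests on three attacks. A signal *covers* a set of instants if they all lie in $\bigcup_kH_k$.

**Proposition 4 (Silencing).**

*(a) If $\rho>\Psi_{a,b}(f)$, any two polling sequences with dwell times $a$ and $b$ are covered by a signal in $\mathscr D(\rho,f)$.*

*(b) If $\rho+f\Delta/\nu\ge1$ for an integer $\nu\ge1$, any $\nu$ polling sequences with dwell time $\Delta$ are covered by a signal in $\mathscr D(\rho,f)$.*

*(c) Let $\emptyset\ne B\subseteq I$, $\lambda=\sum_{i\in B}1/\Delta_i$ and $\rho+f/\lambda>1$. A jammer that can switch on at the instant a node of $B$ polls can cover all polls of $B$ with a signal in $\mathscr D(\rho,f)$, without knowing them in advance.*

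We can now state the main result.

**Theorem 2.** *Let $G$ be connected and let $a\le b=\Delta_*$ be the two largest dwell times.*

*(i) If $1/\tau_d<\Psi(1/\tau_f)$, the Modified Consensus Protocol tolerates $(1/\tau_d,1/\tau_f)$, for all distinct labels and all start times. In particular, it does so whenever*

$$\frac1{\tau_d}+\frac{\Delta_*}{2\tau_f}<1. \tag{7}$$

*(ii) If $1/\tau_d>\Psi(1/\tau_f)$, no protocol in the sense of Section II-A tolerates $(1/\tau_d,1/\tau_f)$, even with unbounded controls.*

*(iii) If $a=b$, a protocol that tolerates $(1/\tau_d,1/\tau_f)$ exists if and only if (7) holds.*

With the dwell times of [1], part (iii) applies to every connected graph with two nodes of minimum degree.

**Remark 1 (Symmetry must be broken).** Suppose two nodes with dwell time $\Delta_*$ run the same rule from the same start time. They poll simultaneously as long as their polls fail. If (1) is violated, Proposition 4(b) with $\nu=1$ silences both. So (7) cannot be obtained by a finer analysis of the protocol of [1].

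**Remark 2 (Time to reach $\mathcal E$).** Let $\bar\ell=\max_i\ell_i$, $D=\max_io_i$ and $\theta=\min_i\varepsilon_i/(4d_i)$. In case (i), the state first belongs to $\mathcal E$ no later than

$$D+2s^6\,(1+W+2W/\theta),\qquad s=O\big(\bar\ell(1+\kappa+\eta)+\sqrt D\big), \tag{8}$$

where the implied constant depends only on $\rho$, $f$ and the dwell times. The bound is linear in $V(x(0))$ and polynomial in $\kappa$ and $\eta$. It does not bound the time of the last move, because the attacker may release a silenced node arbitrarily late.

**Remark 3 (Randomization).** Let $a=b$ and $\rho+f\Delta_*/2>1$. Against the reactive jammer of Proposition 4(c), a randomized protocol that respects the dwell times succeeds with arbitrarily small probability for suitable $x(0)$. This is consistent with [6], whose attacker cannot react to the current poll.

### C. Two-Way Polls

Suppose now that a successful poll of node $i$ at time $t$ also gives each neighbor $j$ the value $x_i(t)-x_j(t)$. A *two-way protocol* may use this information. After each reception a node may revise its control and the time of its next poll, which must be strictly later than the reception.

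For a nonempty proper subset $S\subset I$, let $\partial S$ be the set of endpoints of the edges between $S$ and $I\setminus S$. Define

$$\nu(G)=\min_S|\partial S|.$$

Thus $\nu(G)=2$ if $G$ has a bridge, and $\nu(G)=n$ if $G$ is complete.

**Theorem 3.** *Let $G$ be connected, let all dwell times equal $\Delta$, and put*

$$\phi=\frac1{\tau_d}+\frac{\Delta}{\nu(G)\,\tau_f}.$$

*There is a two-way protocol with controls in $\{0,1\}$, using only $\Delta$ and the distinct labels, that reaches exact agreement in finite time for every $x(0)$ and every signal in $\mathscr D(1/\tau_d,1/\tau_f)$ whenever $\phi<1$. If $\phi>1$, no two-way protocol tolerates $(1/\tau_d,1/\tau_f)$.*

### D. Convergence Analysis

We first record the cost of covering separated instants.

**Lemma 1.** *Suppose a signal satisfying Assumptions 1 and 2 covers $M$ instants that are $g$-separated and lie in an interval of length $T$. Then*

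$$(M-1)g\le\kappa+\eta g+(\rho+fg)T.$$

*Proof.* Let $t<t'$ be consecutive instants. If they lie in the same $H_k$, the gap between them contributes at least $g$ to the DoS duration. Otherwise $]t,t']$ contains a transition. Assumption 1 extends to closed intervals by taking a limit, so $(M-1)g\le(\kappa+\rho T)+g(\eta+fT)$. ∎

*Proof of Proposition 1.* The two pairs exist. If $b/a$ is rational, take $pa=qb$; otherwise use the density of the multiples of $b$ modulo $a$. Necessarily $p\ge1$ and $q'\ge1$. Let $\bar R$ be the right side of (4).

*Upper bound.* If one sequence of a timetable is finite, its rate is at most $1/a\le\bar R$. Suppose both are infinite. Call $(k,l)$ *positive* if $w_l\ge v_k+g$ and *negative* if $v_k\ge w_l+g$. Exactly one of these holds.

Walk from $(0,0)$, adding $(p,q)$ at a positive point and $(p',q')$ at a negative point. With $\mu=\min\{v_k,w_l\}$, the steps have the following effects.

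| Step | Increase of $k+l$ | Increase of $\mu$, at least |
|---|---|---|
| positive to positive | $p+q$ | $pa$ |
| negative to negative | $p'+q'$ | $q'b$ |
| positive to negative | $p+q$ | $g+qb$ |
| negative to positive | $p'+q'$ | $g+p'a$ |

Steps of the last two kinds alternate, so they can be paired with at most one left over. Hence $k+l\le\bar R\mu+c_0$ along the walk, where $c_0=p+q+p'+q'$.

Each step increases $\mu$ by at least $g$. Given $T$, the first point with $\mu>T$ therefore exists and satisfies $k+l\le\bar RT+2c_0$. All entries in $[0,T]$ are among $v_0,\dots,v_{k-1},w_0,\dots,w_{l-1}$. So the rate is at most $\bar R$.

*Construction.* Let block $A$ have $v$-entries $ka$ for $0\le k<p$, and $w$-entries $g+lb$ for $0\le l<q$. Entries of the same type are $g$-separated because $g\le a\le b$. Two entries of different types that were closer than $g$ would give $0<ka-lb<2g$, contradicting the minimality of $p+q$.

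Minimality also gives $(p-1)a\le qb$, and $pa-(q-1)b\ge2g$ when $q\ge1$. Together with $g\le a\le b$, this shows that

$$A\subseteq[0,\ \min\{pa,\ g+qb\}-g].$$

Let block $A'$ have $w$-entries $lb$ for $0\le l<q'$, and $v$-entries $g+ka$ for $0\le k<p'$. By the symmetric argument, $A'$ is $g$-separated and

$$A'\subseteq[0,\ \min\{q'b,\ g+p'a\}-g].$$

The following three periodic patterns are therefore $g$-separated.

1. Repeat $A$ with period $P=pa$. Here $(m,m')=(p,q)$.
2. Repeat $A'$ with period $P=q'b$. Here $(m,m')=(p',q')$.
3. Repeat $A\cup(g+qb+A')$ with period $P=2g+qb+p'a$. Here $(m,m')=(p+p',q+q')$.

In the third pattern, the $w$-entries of the two blocks join into one burst with spacing $b$. The $v$-entries of the second block join those of the next copy of $A$ into one burst with spacing $a$. So each pattern has the form (5) after a translation.

In each case, the inequalities defining $(p,q)$ and $(p',q')$ give $ma\le P$ and $m'b\le P$. The dwell times are thus respected between bursts. The three rates are the three terms of (4). ∎

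*Proof of Proposition 2.* We follow [3]. Almost everywhere, $\dot V=-\sum_iu_i\operatorname{ave}_i$ and $|\frac{d}{dt}\operatorname{ave}_i|\le2d_i$. A move that starts with $|\operatorname{ave}_i|=z\ge\varepsilon_i$ lasts $z/(4d_i)$. Throughout that move,

$$u_i\operatorname{ave}_i\ge z/2\ge\varepsilon_i/2.$$

Since $V\ge0$, the durations of all moves sum to at most $W$. Each move lasts at least $\theta=\min_i\varepsilon_i/(4d_i)$, so there are at most $W/\theta$ moves. ∎

*Proof of Proposition 3.* There are finitely many pairs of nodes. It thus suffices to fix $i\ne j$ and show that, for all large $s$, one of the two has a DoS-free slot in each run of sweep $s$.

*Choice of parameters.* Assume $\Delta_i\le\Delta_j$. Then $\Delta_i\le a$ and $\Delta_j\le b$, so $\Psi_{\Delta_i,\Delta_j}(f)>\rho$. Choose $g\le\Delta_i$ such that, with $R=R_{\Delta_i,\Delta_j}(g)$,

$$\gamma:=gR-\rho-fg>0.$$

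In particular, $\rho+fg<1$. Take $P,\omega,m,m'$ from Proposition 1 applied to $(\Delta_i,\Delta_j,g)$. Let $N$ be the least integer with

$$NP\gamma\ge2\big(\kappa+(\eta+1)g+P\big). \tag{9}$$

With $\bar\ell$ and $D$ as in Remark 2, put $e=(\bar\ell+1)/s$ and $\zeta=Ne$. For all large $s$,

$$s\ge\max\{2,P\},\qquad\zeta<\frac{\gamma}{4R},\qquad\big(s(P+e)+N+2\big)(P+e)\le s^2-D. \tag{10}$$

*Alignment.* In a given run of sweep $s$, consider stage $(s,r)$ with $r=\lceil sP\rceil\le s^2$. The frame lengths $P_i=(r+\ell_i)/s$ and $P_j=(r+\ell_j)/s$ lie in $[P,P+e]$. Their difference $\delta=|P_i-P_j|$ lies in $[1/s,e]$. Both nodes are in this stage throughout an interval $J$ of length at least $s^2-D$.

Take $sP_j=r+\ell_j$ consecutive frame starts of node $i$, beginning with the first that is at least $e$ after the start of $J$. Modulo $P_j$, they advance in one direction by steps of size $\delta$, and $sP_j\,\delta\ge P_j$. So one of them, say $y$, satisfies

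$$|y'-(y+\omega)|\le\delta\le e$$

for some $y'$ in the arithmetic progression of frame starts of node $j$. By the last condition in (10), the $N$ frames of $i$ from $y$ and the $N$ frames of $j$ from $y'$ lie inside $J$. They are therefore actually run.

*Counting.* Since $m\Delta_i\le P_i$ and $m'\Delta_j\le P_j$, these frames contain the slots

$$y+cP_i+k\Delta_i\ \ (0\le k<m),\qquad y'+cP_j+l\Delta_j\ \ (0\le l<m'),\qquad0\le c<N.$$

There are $M=NPR$ of them. Each is within $\zeta$ of the corresponding instant of (5) translated by $y$. So they are $(g-2\zeta)$-separated, where $\zeta<g/4$, and they lie in an interval of length $(N+1)P+2\zeta$.

If all were covered, Lemma 1 would give

$$(M-1)(g-2\zeta)\le\kappa+\eta g+(\rho+fg)\big((N+1)P+2\zeta\big).$$

Rearranging and using $\rho+fg<1$, we would obtain

$$NP\gamma\le\kappa+(\eta+1)g+P+2\zeta NPR.$$

By (9) and (10), the right side is less than $NP\gamma$. This contradiction shows that some slot is DoS-free. ∎

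*Proof of Proposition 4.* In (a) and (b), an instant that belongs to several sequences is kept in only one of them.

*(a)* For large $T$, put $Q=\lfloor fT\rfloor\ge1$ and $f'=(Q-1)/(T+b)$. As $T\to\infty$ we have $f'\to f$. By continuity of $\Psi$, we can fix $T$ with

$$(T+b)\Psi(f')<\rho T.$$

Consider a window $[cT,(c+1)T[$ that contains $M$ polling instants. Leave open the $Q-1$ longest gaps between consecutive instants, or all gaps if $M\le Q$. Cover the remaining gaps and all the instants. This uses at most $Q$ closed intervals, possibly points. If $M\le Q$, their total length is zero.

Suppose $M>Q$, and let $g$ be the length of the longest covered gap. Repeat the $M$ instants with period $T+b$, which respects both dwell times. Let $y_1,\dots,y_M$ be the gaps in one period, and put $Y=\sum_k\min\{y_k,g\}$. Each open gap contributes $g$ to $Y$, and each covered gap contributes its full length. So the covered length is at most $Y-(Q-1)g$.

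Now stretch every gap shorter than $g$ to length $g$. This adds $Z=Mg-Y\ge0$ to the period and produces an $(a,b,g)$-timetable. Hence $M\le R(g)(T+b+Z)$. Multiplying by $g$ and using $gR(g)\le1$ gives $Y\le gR(g)(T+b)$. The covered length is therefore at most

$$(T+b)\,g\,(R(g)-f')\le(T+b)\Psi(f')<\rho T.$$

Extend each closed interval slightly to the right to make it half-open. Keep the intervals separated, keep their right endpoints inside the window, and keep their total length below $\rho T$. An interval $[\tau,t]$ meets at most $(t-\tau)/T+2$ windows. So Assumptions 1 and 2 hold with $\eta=2fT$ and $\kappa=2\rho T$.

*(b)* Finitely many instants are covered by one bounded interval. Otherwise list the instants as $t_0<t_1<\cdots$, and call $[t_{k\nu},t_{(k+1)\nu}[$ a *group*. Among $\nu+1$ instants, two belong to the same sequence. So every group has length at least $\Delta$.

Put $T=\Delta/(1-\rho)$, so that $\nu/T\le f$. Call a group *long* if its length is at least $T$, and *short* otherwise. Lay the short groups end to end, in order, on an auxiliary half-line, and mark the multiples of $T$ there. A short group contains at most one mark.

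Call a group *open* if it is long or contains a mark. Cover only the $\nu$ instants of each open group, and cover every other group entirely.

Take any run of consecutive groups. Let $\Lambda$ be the total length of its short groups and $\Lambda'$ that of its long groups. It has between $\Lambda/T-1$ and $\Lambda/T+1$ open short groups, and at most $\Lambda'/T$ long groups. Its covered length is thus at most

$$\Lambda-(\Lambda/T-1)\Delta=\rho\Lambda+\Delta,$$

and it has at most $f(\Lambda+\Lambda')+\nu$ uncovered gaps. Every transition other than $t_0$ ends an uncovered gap of some group.

An arbitrary subinterval of $[t_0,\infty[$ consists of such a run and parts of at most two further groups. Each of these adds at most $T$ to the covered length and at most $\nu$ uncovered gaps. Both assumptions therefore hold with finite constants. Finally, extend the covered closed intervals to half-open ones by small amounts with a finite sum.

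*(c)* Choose $\rho'\in\,]0,\rho[$ with $(1-\rho')\lambda<f$. Then choose $T$ with

$$(1-\rho')\lambda T+|B|+1\le fT.$$

In each window $[cT,(c+1)T[$, jam the first $\rho'T$ time units. In the rest of the window, start a pulse of length $(\rho-\rho')/f$ whenever a node of $B$ polls. At most $fT$ intervals start in each window, and their total length is at most $\rho T$. Merging intervals that touch or overlap gives a signal in $\mathscr D(\rho,f)$. ∎

*Proof of Theorem 2.*

*(i)* By Proposition 2, the state is constant after some time. From then on every slot is used, and no poll starts a move. Apply Proposition 3 to a later run of a large sweep. All nodes, except possibly one node $i_0$, poll successfully and so satisfy $|\operatorname{ave}_i|<\varepsilon_i<\varepsilon$. Since $G$ is undirected, $\sum_i\operatorname{ave}_i=0$. By (6),

$$|\operatorname{ave}_{i_0}|\le\sum_{i\ne i_0}|\operatorname{ave}_i|<\varepsilon.$$

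The final state thus lies in $\mathcal E$. By (3), condition (7) implies $\rho<\Psi(f)$.

*(ii)* Fix a protocol, and let $i\ne j$ have dwell times $a$ and $b$. Consider the polling times and controls that these two nodes produce when all their polls fail. They do not depend on $x(0)$. Proposition 4(a) gives a signal in $\mathscr D(\rho,f)$ that covers both polling sequences. By induction, under this signal every poll of $i$ and $j$ does fail, whatever $x(0)$ is. Therefore

$$x_i(t)-x_j(t)=x_i(0)-x_j(0)+h(t), \tag{11}$$

where $h$ does not depend on $x(0)$.

Since $G$ is connected, the kernel of $L$ consists of the constant vectors. So there is $C$ such that any two coordinates of any $x\in\mathcal E$ differ by at most $C$. Take two initial states whose values of $x_i(0)-x_j(0)$ differ by more than $2C$. By (11), the two solutions are never in $\mathcal E$ at the same time. At least one of them fails to settle in $\mathcal E$.

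*(iii)* Sufficiency follows from (i). If (7) fails, repeat the proof of (ii) using Proposition 4(b) with $\nu=2$. ∎

*Proof of the claims in Remarks 2 and 3.* By (9), $N=O(1+\kappa+\eta)$. So (10) holds for all pairs with some $s$ of the order stated in (8).

Let $T_k$ be the local time at which the $k$-th run of sweep $s$ starts. For every node, this run lies in $J_k=[T_k,T_k+s^4+D]$. Consecutive runs are separated by $s^6$ runs of sweep 1, and $s^6>D$. The intervals $J_k$ are therefore disjoint.

Each $J_k$ has length at least 1, so a move of duration $\sigma$ meets at most $\sigma+2$ of them. At most $W+2W/\theta$ of them meet any move. On every other $J_k$, the argument for Theorem 2(i) gives $x\in\mathcal E$. Since $J_k$ ends by time $2ks^6+D$, the bound (8) follows.

For Remark 3, apply Proposition 4(c) to two nodes $i,j$ with dwell time $\Delta_*$. Equation (11) then holds for each outcome of the random choices. Take $K$ initial states whose values of $x_i(0)-x_j(0)$ differ pairwise by more than $2C$. Their success events are disjoint, so one has probability at most $1/K$. ∎

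*Proof of Theorem 3.* Write $\nu=\nu(G)$.

*Sufficiency.* Let $\alpha_i$ be the logarithm of the $\ell_i$-th prime. These numbers are linearly independent over $\mathbb Q$. Node $i$ polls at

$$t_k^i=o_i+\Delta\big(k+\alpha_i\sqrt k\big),\qquad k\ge0,$$

which respects the dwell time. We claim that every set $B$ of $\nu$ nodes makes infinitely many successful polls.

Since $\phi<1$, we can choose $g<\Delta/\nu$ with $\nu g>(\rho+fg)\Delta$, and then $N$ with

$$(\nu N-1)g>\kappa+\eta g+(\rho+fg)(N+1)\Delta. \tag{12}$$

For large real $\xi$, take the first $N$ polls of each node of $B$ after time $\Delta\xi^2$. They lie in an interval of length $(N+1)\Delta$, because the polling gaps tend to $\Delta$. Their indices satisfy $(\sqrt k+\alpha_i/2)^2=\xi^2+O(1)$, so $\sqrt k=\xi-\alpha_i/2+O(1/\xi)$. Hence

$$t_k^i/\Delta\equiv\alpha_i\xi+o_i/\Delta-\alpha_i^2/2+O(1/\xi)\pmod1.$$

Kronecker's theorem [11, Ch. XXIII] states that, for rationally independent $\alpha_i$ and any $\xi_0$, the set $\{(\alpha_i\xi)_{i\in B}\bmod1:\xi\ge\xi_0\}$ is dense in the torus. So there are arbitrarily large $\xi$ for which the $\nu$ phases above are arbitrarily close to $0,1/\nu,\dots,(\nu-1)/\nu$. For such $\xi$, the $\nu N$ polls are $g$-separated. By Lemma 1 and (12), one of them succeeds. This proves the claim.

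Every $\partial S$ contains at least $\nu$ nodes, so every cut has an edge that carries infinitely many exchanges. Such edges therefore form a connected spanning subgraph.

For the control we use max-consensus (see [12]) at unit speed. Node $i$ keeps a variable $z_i\ge0$, initially zero. While $z_i>0$ it applies $u_i=1$ and $\dot z_i=-1$; otherwise $u_i=\dot z_i=0$. On receiving $x_j-x_i$, it replaces $z_i$ by $\max\{z_i,x_j-x_i\}$.

Then $x_i+z_i$ never exceeds $\bar x=\max_jx_j(0)$, and a node at $\bar x$ stays there. A node that exchanges with a node at $\bar x$ reaches $\bar x$ in finite time. By induction along the spanning subgraph, all nodes reach $\bar x$ in finite time.

*Necessity.* Let $\phi>1$ and choose $S$ with $|\partial S|=\nu$. Run any two-way protocol from some $x(0)$ against the jammer of Proposition 4(c), with $B=\partial S$. This produces a signal in $\mathscr D(\rho,f)$ under which only nodes outside $\partial S$ poll successfully. All differences received are then between nodes on the same side of the cut.

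Keep this signal fixed and start from $x(0)+c\mathbf 1_S$, where $\mathbf 1_S$ is the indicator vector of $S$. By induction over the polls, every node receives the same data as before. The new solution is thus $x(t)+c\mathbf 1_S$. For $c>2C$, with $C$ as in the proof of Theorem 2, the two solutions cannot both settle in $\mathcal E$. ∎

## IV. Numerical Example

Consider the example of [1]: the complete graph on five nodes, with $\varepsilon=0.02$ and duty cycle $\rho=0.55$. All dwell times equal $1.25\times10^{-3}$. The theorems give the following limits on the number of attacks per unit time.

| Result | Tolerated | Not tolerated by any protocol of that type |
|---|---|---|
| Theorem 1, from [1] | $f<360$ | not addressed |
| Theorem 2, same measurements | $f<720$ | $f\ge720$ |
| Theorem 3, two-way polls | $f<1800$ | $f>1800$ |

For unequal dwell times the threshold need not be a straight line. Let $a=1$ and $b=2$. Formula (4) gives $R(g)=3/2$ for $g\le1/2$, and $R(g)=3/(2g+1)$ for $1/2<g\le1$. Maximizing in (2) yields

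$$\Psi(f)=\begin{cases}1-f,&0\le f\le1/3,\\[2pt] \tfrac12\big(\sqrt3-\sqrt f\big)^2,&1/3\le f\le3/4,\\[2pt] \tfrac34-\tfrac f2,&3/4\le f\le3/2,\\[2pt] 0,&f\ge3/2.\end{cases}$$

At $\rho=1/4$, condition (1) requires $f<3/8$ and condition (7) requires $f<3/4$. The exact threshold is $f=1$.

## V. Conclusion

We determined how much DoS deterministic polling protocols can tolerate on a shared channel with fixed dwell times. The threshold is the cost of silencing the two slowest nodes when their polls are optimally interleaved. It allows at least twice the attack frequency of (1), and one ternary protocol works everywhere below it. With two-way polls and equal dwell times, the gain is the factor $\nu(G)$.

The threshold curve itself remains undecided when $a<b$ in Theorem 2, as does the case $\phi=1$ in Theorem 3. We have not optimized the time bound (8). The effect of unequal clock rates on the thresholds is also open.
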